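# Safe exploration with one scenario budget: exact anytime over-estimation of RKHS norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) needs an upper bound on the norm of the reward function in a reproducing kernel Hilbert space (RKHS). Tokmak et al. (2025) compute one by drawing $m$ random functions and discarding the $r$ largest norms. This is valid at one iteration, but we show that keeping the smallest such bound over time can fail with probability one. Under the same assumptions, we treat the discarded samples as a single budget for the whole run. The one-iteration guarantee then holds jointly over infinitely many iterations, with the same $m$ and $r$ and without a union bound. The guarantee is exact, and its smallest admissible sample size cannot be reduced at any iteration. With high probability, the bound also converges to the true norm whenever any estimator does. For every prior, its excess essentially matches the width of the best fixed-time interval, up to logarithmic losses in error probability and delay. We deduce safety of safe BO over the entire run.

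## 1 INTRODUCTION

A robot that tunes its controller on hardware must avoid harmful parameters in every experiment. Safe BO algorithms such as SafeOpt (Sui et al., 2015) achieve this if they are given an upper bound on the RKHS norm of the reward function, which is rarely available (Fiedler et al., 2024). A bound learned from data should have two properties. *(i)* It should hold at all iterations simultaneously, because one wrong bound can put an unsafe parameter into the safe set. *(ii)* It should approach the true norm, because a loose bound slows exploration.

Tokmak et al. (2025) learn the bound from random RKHS functions through the scenario approach. Their main theorem asserts that the bound at a given iteration is probably approximately correct (PAC), and a corollary asserts this jointly over iterations. They do not prove convergence. Both statements concern the running minimum of the bounds, and Proposition 1 below shows that both fail for that rule. What remains valid is the guarantee for one freshly computed bound. The later guarantees of Tokmak et al. (2026) are likewise per iteration. A union bound restores joint validity, but its sample size per iteration grows at least linearly with the number of updates.

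**Contribution.** We obtain properties *(i)* and *(ii)* under the assumptions of Tokmak et al. (2025).

- The binomial bound for one scenario program holds jointly over arbitrarily many adaptive updates and is attained (Theorem 1).
- One unit of the budget suffices for convergence to the true norm, at nearly the best fixed-time rate for the unknown prior (Theorem 2).
- The sample size per iteration is optimal. In a Gaussian model, the excess comes arbitrarily close to the optimal iterated-logarithm constant (Theorem 3).

Joint safety (Theorem 4) and joint validity over all sub-domains (Corollary 3) follow.

## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting.** The reward function $f:\mathcal A\subseteq\mathbb R^n\to\mathbb R$ lies in the RKHS $H_k$ of a kernel $k$, and we write $\theta=\|f\|_k$. At iteration $t$, we query $a_t$ and observe $y_t=f(a_t)+\epsilon_t$. A run is safe if $f(a_t)\ge h$ for all $t\geq1$, where $h$ is a given threshold.

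**Confidence intervals.** Let $K_t$ be the kernel matrix of $a_{1:t}$, let $k_t(a)=[k(a,a_i)]_{i\le t}$, and fix $\lambda>0$. Define
$$\mu_t(a)=k_t(a)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad \sigma_t^2(a)=k(a,a)-k_t(a)^\top(K_t+\lambda I)^{-1}k_t(a).$$
For conditionally $\sigma$-sub-Gaussian noise, Abbasi-Yadkori (2013, Theorem 3.11 and Remark 3.13) shows that, with probability at least $1-\delta$, for all $t$ and $a$,
$$|f(a)-\mu_t(a)|\le(\theta+\beta_t)\sigma_t(a),\qquad \beta_t=\frac{\sigma}{\sqrt\lambda}\sqrt{\log\det(I+K_t/\lambda)+2\log(1/\delta)}.\tag{1}$$

**Safe exploration.** Let $d_k(a,a')=\|k(\cdot,a)-k(\cdot,a')\|_k$, and let $S_0\neq\emptyset$ consist of safe parameters. Given bounds $B_t$ on $\theta$, set
$$\ell_t(a)=\max_{s\le t}\{\mu_s(a)-(B_s+\beta_s)\sigma_s(a)\},$$
$$S_t=S_{t-1}\cup\{a':\ell_t(a)-B_td_k(a,a')\ge h\text{ for some }a\in S_{t-1}\}.\tag{2}$$
We allow any acquisition rule with $a_{t+1}\in S_t$ for all $t\ge0$.

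**Scenario bound.** At iteration $t$, a sampler provides random functions $\rho_{t,j}$, called scenarios, with norms $X_{t,j}=\|\rho_{t,j}\|_k$. Choose $\gamma,\kappa\in(0,1)$ and integers $0\le r<m$ with
$$\sum_{i=0}^r\binom mi\gamma^i(1-\gamma)^{m-i}\le\kappa.\tag{3}$$
Suppose that $\theta$ and the $X_{t,j}$ are independent and identically distributed (i.i.d.) given the data. Then, with confidence $1-\kappa$, the $(r+1)$-th largest of $m$ norms is at least $\theta$ with probability $1-\gamma$ (Campi and Garatti, 2011). Tokmak et al. (2025) require (3) to hold for $r=1$. They combine this order statistic with a heuristic floor supplied by a neural network.

## 3 SAFE BO WITH ANYTIME RKHS NORM OVER-ESTIMATION

We describe the over-estimation (Section 3.1), analyze it (Section 3.2), and extend it to sub-domains (Section 3.3).

### 3.1 RKHS norm over-estimation

**One budget for the run.** Lowering the bound from $B_{t-1}$ to $B_t$ causes a new error only if $\theta\in(B_t,B_{t-1}]$. Algorithm 1 therefore charges only for the scenarios that the bound meets on its way down. An update that meets no scenario is free.

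> **Algorithm 1** (Budgeted over-estimation). Set $B_0=\infty$ and $q_0=r+1$. For $t=1,2,\dots$:
>
> 1. Before seeing the new scenarios, choose a finite floor $b_t\in[0,B_{t-1}]$ and an allowance $e_t\in\{0,\dots,q_{t-1}\}$.
> 2. If $e_t=0$, set $B_t=B_{t-1}$ and $q_t=q_{t-1}$, and skip lines 3 and 4.
> 3. Accept the first $n_t=m-r-1+q_{t-1}$ of the norms $X_{t,1},X_{t,2},\dots$ that are at most $B_{t-1}$. Sort them as $Y_1\ge\dots\ge Y_{n_t}$.
> 4. Set $B_t=\max\{b_t,Y_{e_t}\}$ and $q_t=q_{t-1}-\operatorname{card}\{i\le e_t:Y_i>b_t\}$.

The floors may come from any heuristic. Using the allowance $r+1$ at one iteration and $0$ at all others gives the scenario bound of Section 2.

**Floors that converge.** Algorithm 2 produces floors from the scenarios alone. It maintains an interval and removes an end piece once few scenarios have landed there for long enough. Fix $\tau\in(0,1/4]$ and $\eta\in(0,1)$, and let
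$$\eta_j=\frac{\eta}{4m(j+3)\log^2(j+3)},\qquad\text{so that}\qquad\sum_{j\ge1}\eta_j\le\frac{\eta}{4m}.$$

> **Algorithm 2** (Interval tracking). Set $[\underline\theta_1,\overline\theta_1]=[0,B_1]$. Stage $j=1$ starts at iteration 2. For $t=2,3,\dots$:
>
> 1. If the current interval $[\underline\theta,\overline\theta]$ has length $d$, its *caps* are $[\underline\theta,\underline\theta+\tau d)$ and $(\overline\theta-\tau d,\overline\theta]$.
> 2. For a cap $C$, let $N_C(u,t)$ count the norms $X_{i,l}\in C$ with $u\le i\le t$ and $l\le m$.
> 3. If some cap $C$ and some iteration $u\le t$ of the current stage $j$ satisfy
> $$\tfrac12m\eta_j(t-u+1)-N_C(u,t)\ge\log(u^2/\eta_j),\tag{4}$$
> remove $C$ (the upper cap if both qualify). Stage $j+1$ then starts at iteration $t+1$.
> 4. Call the resulting interval $[\underline\theta_t,\overline\theta_t]$.

For $r\ge1$, the *combined algorithm* runs Algorithm 1 with $e_1\ge1$ and holds one unit of the budget in reserve. Whenever $t\geq 2$, the reserve is unspent, and $\overline\theta_{t-1}<B_{t-1}$, it performs a *tracking step* with $b_t=\overline\theta_{t-1}$ and $e_t=1$. Tracking steps are charged to the reserve. All other steps are arbitrary, provided their allowances prevent them from spending more than $r$ units in total.

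### 3.2 Theoretical analysis

Let $\mathcal H_t$ be generated by $a_{1:t}$, $y_{1:t}$, the scenario norms of earlier iterations, and any other random numbers used before the scenarios of iteration $t$ are drawn. Floors and allowances are $\mathcal H_t$-measurable.

**Assumption 1.** The kernel is continuous and positive definite. Each $a_t$ is chosen from the past, and $\epsilon_t$ is $\sigma$-sub-Gaussian conditionally on $f$, $a_t$, and the past.

**Assumption 2.** For every $t$, given $\mathcal H_t$, the variables $\theta,X_{t,1},X_{t,2},\dots$ are i.i.d. Their common law $\pi_t$ may be unknown.

These are the assumptions of Tokmak et al. (2025), with the conditioning made explicit. Their sampler can be called repeatedly and uses only the data and fresh random numbers. Earlier scenarios affect the system only through the queries, so conditioning on them in addition to the data does not change the law of $\theta$.

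By convention, $e_t=0$ if $\pi_t[0,B_{t-1}]=0$. Almost surely, this does not occur while $B_{t-1}\ge\theta$.

**Proposition 1** (Failure of the running minimum). *Let Assumption 2 hold, and let every $\pi_t$ be almost surely atomless. For any fixed $m$, almost surely, $\max_{j\le m}X_{t,j}<\theta$ for infinitely many $t$. Hence, the running minimum $B_t$ of the scenario bounds with zero floors satisfies $\mathbb P[B_t\ge\theta]\to0$.*

*Proof.* Each $u_t=\pi_t[0,\theta)$ is uniform on $[0,1]$. By the reverse Fatou lemma, $\mathbb P[u_t\ge x\text{ infinitely often}]\ge1-x$ for all $x>0$. Thus, $\sum_tu_t^m=\infty$ almost surely. Given $\mathcal H_t$ and $\theta$, the event $\max_{j\le m}X_{t,j}<\theta$ has probability $u_t^m$. The conditional Borel–Cantelli lemma completes the proof. ∎

The Gaussian model in Theorem 3 meets these hypotheses. Theorem 1 and Corollary 1 of Tokmak et al. (2025) are claimed for any floor and would give $\mathbb P[B_t\ge\theta]\ge(1-\gamma)(1-\kappa)$ for all $t$. Their proofs use the running minimum. Their pseudocode prints the opposite comparison, which would keep $B_t=\infty$.

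For non-increasing bounds, define
$$p_t=\frac{\pi_t[0,B_t]}{\pi_t[0,B_{t-1}]},$$
with $p_t=1$ if the denominator vanishes. This is the probability that $B_t$ is correct, given everything observed so far and given that all earlier bounds are correct. For a single update, $\prod_tp_t$ is the inner probability of the usual PAC statement. Our main result controls this product over the whole run.

**Theorem 1** (Anytime RKHS norm over-estimation). *Let Assumption 2 hold, and run Algorithm 1 with any floors and allowances. On an extension of the probability space, there is a variable $Z\sim\mathrm{Beta}(m-r,r+1)$, independent of $\theta$, such that almost surely*
$$\prod_{t\ge1}p_t\ge Z\qquad\text{and}\qquad\mathbb P\big[B_t\ge\|f\|_k\ \text{for all }t\ge1\,\big|\,Z\big]\ge Z.\tag{5}$$
*Under (3), both left-hand sides are therefore at least $1-\gamma$ with confidence at least $1-\kappa$. Moreover,*
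$$\mathbb P\big[B_t<\|f\|_k\text{ for some }t\ge1\big]\le\frac{r+1}{m+1}.\tag{6}$$
*Equality holds in (5) and (6) if, almost surely, all $\pi_t$ are atomless and the budget is eventually used up.*

*Proof (Idea).* One update, followed by a hypothetical update that spends the remaining budget, has the same coverage law as spending everything at once. This law does not depend on $\pi_t$, so new data between updates leave it unchanged. See Appendix A.1. ∎

For $\gamma=0.1$ and $\kappa=0.01$, Theorem 1 applies over an infinite horizon with $(m,r)=(44,0)$ or $(64,1)$. Splitting $\gamma$ and $\kappa$ evenly over only 50 iterations requires more than 4000 scenarios per iteration.

The bound stops moving when the budget runs out. The next result shows that good floors rarely cause this.

**Corollary 1** (Good floors are followed). *Let $\infty=b_0>b_1\ge b_2\ge\cdots$ be floors, and use $e_t=q_{t-1}$. Put $P=\prod_t\pi_t[0,b_t]/\pi_t[0,b_{t-1}]$, where $0/0=0$. For every $\gamma'\in(0,1)$,*
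$$\mathbb P[P\ge1-\gamma'\text{ and }B_t\ne b_t\text{ for some }t]\le\mathbb P[\mathrm{Bin}(m,\gamma')>r].$$

If $\gamma'<\gamma$ and $r$ is the largest integer satisfying (3), the right-hand side decays exponentially in $m$. Thus, any rule whose accumulated risk stays below the target can be certified without being enlarged.

Rejection in line 3 is cheap while the bound is correct. Given $\mathcal H_t$, obtaining $m$ accepted norms takes $m/\pi_t[0,B_{t-1}]$ draws on average, independently of $\theta$. The number of draws multiplied by $\mathbf 1\{\theta\le B_{t-1}\}$ therefore has mean at most $m$. Rejection can also be avoided at a small cost.

**Corollary 2** (At most $m$ draws). *In line 3 of Algorithm 1, take the first $n_t$ norms and replace those above $B_{t-1}$ by $0$. Under (3), $\sum_t\pi_t(B_t,B_{t-1}]\le-\log(1-\gamma)$ with confidence at least $1-\kappa$. Moreover, (6) holds with right-hand side $(r+1)/(m-r)$.*

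Both corollaries are proved in Appendix A.2. We now turn to tightness. Any correct bound $B$ with excess at most $w$ yields an interval $[B-w,B]$ that contains $\theta$. We therefore compare with arbitrary fixed-time intervals, including those built with knowledge of the prior.

**Theorem 2** (Tightness). *Let Assumption 2 hold, let $r\ge1$, and run the combined algorithm. There is an event $G$ with $\mathbb P[G]\ge1-\frac{r+1}{m+1}-\eta$, on which $B_t\ge\theta$ for all $t$, with the following properties.*

*(i) Let $2\le s<t$, and let $[L,U]$ be any $\mathcal H_s$-measurable interval of width $w>0$. Put*
$$\alpha=1-\pi_s[L,U],\qquad J=\max\Big\{1,\Big\lceil\frac1\tau\log\frac{B_1}{2\tau w}\Big\rceil\Big\}.$$
*On the event that*
$$t-s\ge2J\Big(1+\frac{2\log(t^2/\eta_J)}{m\eta_J}\Big),\tag{7}$$
*we have*
$$\mathbb P\big[G\cap\{B_t>\max\{U,\theta\}+2\tau w\}\,\big|\,\mathcal H_s\big]\le4\alpha/\eta_J.\tag{8}$$
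*In particular, $0\le B_t-\theta\le(1+2\tau)w$ on $G$, except with conditional probability at most $5\alpha/\eta_J$.*

*(ii) If some sequence of $\mathcal H_t$-measurable estimators converges to $\theta$ in probability, then $B_t\downarrow\|f\|_k$ almost surely on $G$.*

*Proof (Idea).* A cap containing $\theta$ is rarely removed, so the reserve is rarely spent. While the tracked interval is much longer than $[L,U]$, one of its caps misses $[L,U]$ and soon passes the test (4). See Appendix A.3. ∎

For fixed $m,\eta,\tau$, the error probability is inflated by $O(J\log^2J)$, where $J=O(\log(B_1/w))$ as $w\to0$. This factor does not depend on time. The delay (7) is polylogarithmic in $t$ and $B_1/w$. For example, suppose that some estimator has mean squared error $O(t^{-2\nu})$. Chebyshev's inequality and $s=\lceil t/2\rceil$ then give $B_t-\theta=O(t^{-\nu}\log t)$ in probability on $G$. The algorithm needs to know neither the estimator nor $\nu$.

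For the lower bounds, consider procedures that compute non-increasing bounds from the data and the scenario norms. Call such a procedure *$(\gamma,\kappa)$-valid* if $\mathbb P[\prod_tp_t<1-\gamma]\le\kappa$ in every model satisfying Assumptions 1 and 2.

**Theorem 3** (Optimality).

*(i) Let $k$ be continuous and strictly positive definite on an infinite domain. Let $m^*$ be the least integer with $(1-\gamma)^{m^*}\le\kappa$. For every $T$, there are a model and data-dependent floors $b_1\ge\dots\ge b_T\ge\theta$ with the following property. No $(\gamma,\kappa)$-valid procedure that almost surely returns $B_t=b_t$ for all $t\le T$ in this model can limit any one iteration $t\leq T$ to fewer than $m^*$ draws. Algorithm 1 with $(m,r)=(m^*,0)$ returns these bounds with exactly $m^*$ draws per iteration.*

*(ii) Let $k(a_0,a_0)=1$ and $f=\theta k(\cdot,a_0)$, with $\theta$ uniform on $[1,2]$. Let $a_t=a_0$ for all $t$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Put $\psi_t=\sigma\sqrt{2\log\log t/t}$. For $c>1+4\tau$, the combined algorithm satisfies*
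$$\mathbb P[G\cap\{B_t>\theta+c\psi_t\}]\to0.$$
*For $0<c<1$, every procedure, even one that knows the model, satisfies*
$$\liminf_{t\to\infty}\mathbb P[\theta\le B_t\le\theta+c\psi_t]=0.$$

*Proof (Idea).* For (i), we hide posterior mass above $b_t$ in a way that earlier scenarios cannot reveal. For (ii), a smaller excess would make the probabilities of disjoint failure events non-summable. See Appendix A.4. ∎

**Theorem 4** (Safety). *Let Assumptions 1 and 2 hold. Compute $B_t$ by Algorithm 1 with $e_1\ge1$, and choose $a_{t+1}\in S_t$ for all $t\geq0$. Then*
$$\mathbb P[f(a_t)\ge h\text{ for all }t\ge1]\ge1-\frac{r+1}{m+1}-\delta.$$
*If (3) holds with $\kappa\le1/\mathrm e$, this is at least $1-\gamma-\delta$.*

*Proof.* By (6), with the stated probability, (1) holds and $B_t\ge\theta$ for all $t$. Then $f\ge\ell_t$. The reproducing property gives $f(a')\ge f(a)-\theta d_k(a,a')\ge\ell_t(a)-B_td_k(a,a')$, so every parameter added in (2) is safe.

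A variable with a log-concave density exceeds its mean with probability at least $1/\mathrm e$ (Lovász and Vempala, 2007). The variable $1-Z$ has a positive log-concave density on $(0,1)$ and mean $(r+1)/(m+1)$. If this mean exceeded $\gamma$, then $\mathbb P[1-Z>\gamma]>1/\mathrm e$, contradicting (3). ∎

### 3.3 Locality

Tokmak et al. (2025) also estimate norms on a growing collection of local cubes. One budget can serve all of them.

Let $(\theta_c)$ be a countable family of non-negative measurable functionals of $f$, such as the RKHS norms of its restrictions to cubes. Keep one bound for each $c$, initially infinite. In each step, choose an index $c_t$ from the history, accept only scenarios that satisfy all current bounds, and update the bound for $c_t$ as in Algorithm 1. An iteration may contain several steps, each with fresh scenarios.

**Corollary 3** (All sub-domains at once). *Suppose that Assumption 2 holds at each step for the whole family $(\theta_c)$. Let $A_t$ be the event that all bounds are correct after step $t$, and let $p_t$ be its conditional probability given $A_{t-1}$ and everything observed. Then (5) and (6) hold jointly over all steps and all $c$.*

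*Proof.* We have $A_t=A_{t-1}\cap\{\theta_{c_t}\le B_t\}$, where $B_t$ is the bound just updated. Repeat Appendix A.1 with $\theta$ replaced by the family and with $F_t$ the distribution function of $\theta_{c_t}$ given $\mathcal H_t$ and $A_{t-1}$. ∎

On a finite domain, one may take $\theta_a=\max\{h-f(a),0\}$ with floor $0$, and query only parameters whose bound has reached $0$. This gives safety over the entire run in the function-sampling setting of Tokmak et al. (2026).

## 4 RELATED WORK

Tokmak et al. (2024) introduced norm over-estimation from random RKHS functions. Tokmak et al. (2025), the closest work, supplied the scenario formulation and the assumptions used here. Tokmak et al. (2026) build scenario tubes directly and prove safety per iteration. Calafiore (2026) combines scenario certificates across steps by assigning each step its own risk. Wenzel et al. (2026) estimate the norm of a fixed function from noise-free, quasi-uniform samples. They need no sampler, but their theory is asymptotic and gives no finite-sample certificate.

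Theorem 1 descends from the statistically equivalent blocks of Tukey (1947), Fraser (1951), and Kemperman (1956), and Lemma 1 is an elementary instance of their principle. Those results make successive cuts in one sample from one distribution. Here, the sample is redrawn, and the distribution changes with data that may depend on earlier cuts. Sampling subject to the current bound and multiplying the retained masses is also the mechanism of nested sampling (Skilling, 2006).

Time-uniform inference goes back to Darling and Robbins (1967); see also Howard et al. (2021). Theorem 3(ii) is a Bayesian version of the iterated-logarithm barrier of Farrell (1964). Neiswanger and Ramdas (2021) obtain confidence sequences from prior–posterior density ratios, whereas we have access only to samples. Algorithm 2 combines a test in the style of Page (1954) with interval reduction by sequential tests, which Yu et al. (2025) use for root finding. We are not aware of earlier results that give Theorem 1 or Theorem 2.

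## 5 LIMITATIONS

Our guarantees average over $f$ and rest on Assumption 2. We do not claim that the interpolating sampler of Tokmak et al. (2025) satisfies this assumption for a given system. Poor floors can exhaust the budget, after which the bound remains valid but stops improving. The constants in (7) are large, so short runs will depend on good heuristic floors. If safe exploration never identifies the global norm, only part (i) of Theorem 2 applies. We report no experiments.

## 6 CONCLUSIONS

Sharing one budget of discarded scenarios makes the one-iteration PAC bound on the RKHS norm hold over all iterations and sub-domains. Reserving one unit of that budget adds convergence at nearly the best fixed-time rate. Regret bounds for the resulting safe BO algorithm and guarantees for approximate samplers are natural next steps.

## A PROOFS

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $V_1\ge\dots\ge V_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Fix $v\in[0,1]$ and integers $1\le e\le q\le n$, and set*
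$$W=\max\{v,V_e\},\qquad D=\operatorname{card}\{i\le e:V_i>v\}.$$
*Let $\zeta_0=1$, and let $\zeta_i\sim\mathrm{Beta}(n-q+1,i)$, $1\le i\le q$, be independent of the $V_j$. Then $W\zeta_{q-D}\sim\mathrm{Beta}(n-q+1,q)$.*

*Proof.* Condition on $(D,W)$. If $D<e$, then $W=v$, exactly $D$ variables exceed $v$, and the other $n-D$ form a uniform sample on $[0,W]$. If $D=e$, then $W=V_e$, and the $n-D$ smaller variables again form a uniform sample on $[0,W]$.

In both cases, $V_q/W$ equals $1$ if $D=q$. Otherwise, it is distributed as the $(q-D)$-th largest of $n-D$ uniform variables, that is, as $\mathrm{Beta}(n-q+1,q-D)$. Hence, $W\zeta_{q-D}$ has the law of $V_q$, which is $\mathrm{Beta}(n-q+1,q)$. ∎

**Step 1: Reduction to uniform variables.** Suppose that $e_t\ge1$. Given $\mathcal H_t$ and $\theta$, the accepted norms are, before sorting, i.i.d. with distribution function
$$F_t(x)=\frac{\pi_t[0,\min\{x,B_{t-1}\}]}{\pi_t[0,B_{t-1}]}.$$
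Attach to each accepted norm $Y$ a uniform variable $\xi$ that is independent of everything else, and set
$$V=F_t(Y-)+\xi\,\big(F_t(Y)-F_t(Y-)\big).$$
This randomized probability integral transform is uniform, and $Y=\inf\{x:F_t(x)\ge V\}$ almost surely. Thus, $Y\le x$ if and only if $V\le F_t(x)$.

Let $\mathcal G_t$ be generated by $\mathcal H_t$ and the variables $\xi$ of earlier iterations. Given $\mathcal G_t$, the norm $\theta$ has law $\pi_t$, and the new variables $V$ are i.i.d. uniform and independent of $\theta$. Sort them as $V_{t,1}\ge\dots\ge V_{t,n_t}$, and put $W_t=\max\{F_t(b_t),V_{t,e_t}\}$. Then
$$q_{t-1}-q_t=\operatorname{card}\{i\le e_t:V_{t,i}>F_t(b_t)\},\qquad p_t=F_t(B_t)\ge W_t,\tag{9}$$
with equality if $F_t$ is continuous. If $e_t=0$, put $W_t=1=p_t$.

**Step 2: Construction of $Z$.** Let $\zeta_0=1$, and let $\zeta_i\sim\mathrm{Beta}(m-r,i)$, $1\le i\le r+1$, be independent of all other variables. Since $n_t-q_{t-1}+1=m-r$, Lemma 1 and (9) show that
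$$W_t\zeta_{q_t}\ \text{ and }\ \zeta_{q_{t-1}}\ \text{ have the same law given }\mathcal G_t\text{ and }\theta.\tag{10}$$
This is trivially true when $e_t=0$.

Define $Z_t=W_1\cdots W_t\,\zeta_{q_t}$. The product $W_1\cdots W_{t-1}$ is $\mathcal G_t$-measurable. By (10) and induction, $(\theta,Z_t)$ has the law of $(\theta,\zeta_{r+1})$. The products are non-increasing and $q_t$ is eventually constant, so $Z_t$ converges almost surely to some $Z$.

Therefore, $Z\sim\mathrm{Beta}(m-r,r+1)$ is independent of $\theta$, and $Z\le\prod_tW_t\le\prod_tp_t$. This proves the first inequality in (5).

**Step 3: Joint coverage.** Let $A_t=\{\theta\le B_t\}$ and $A=\bigcap_tA_t$. Fix a continuous $\varphi:[0,1]\to[0,\infty)$, and set
$$I_t=\mathbb E[\mathbf 1_{A_t}\zeta_{q_t}\varphi(Z_t)].$$
Condition on $\mathcal G_t$, the norms and the variables $\xi$ of iteration $t$, and all $\zeta_i$. The law of $\theta$ is still $\pi_t$, so $\mathbf 1_{A_t}$ and $p_t\mathbf 1_{A_{t-1}}$ both have conditional mean $\pi_t[0,B_t]$. Using (9) and then (10),
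$$I_t=\mathbb E[\mathbf 1_{A_{t-1}}p_t\zeta_{q_t}\varphi(Z_t)]\ge\mathbb E\big[\mathbf 1_{A_{t-1}}W_t\zeta_{q_t}\,\varphi(W_1\cdots W_{t-1}\cdot W_t\zeta_{q_t})\big]=I_{t-1}.$$
Since $\zeta_{q_t}\le1$, we obtain $\mathbb E[\mathbf 1_{A_t}\varphi(Z_t)]\ge I_0=\mathbb E[Z\varphi(Z)]$. Dominated convergence gives $\mathbb E[\mathbf 1_A\varphi(Z)]\ge\mathbb E[Z\varphi(Z)]$. As $\varphi$ is arbitrary, $\mathbb P[A\mid Z]\ge Z$.

**Step 4: Consequences.** The variable $Z$ is distributed as the $(r+1)$-th largest of $m$ uniform variables. Hence, $\mathbb P[Z<1-\gamma]$ is the left-hand side of (3), and $\mathbb E Z=1-(r+1)/(m+1)$. This gives the confidence statement and (6).

In the equality case, $p_t=W_t$ for all $t$, and $\zeta_{q_t}=1$ eventually. Then $Z=\prod_tp_t$ and $I_0=I_t\to\mathbb E[\mathbf 1_A\varphi(Z)]$, so (5) and (6) are equalities. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Suppose that $P\ge1-\gamma'$, and let $t$ be the first iteration with $B_t\ne b_t$. Since $P>0$, the convention on vanishing denominators has not been invoked. Thus, either $q_{t-1}=0$ or $Y_{q_{t-1}}>b_t$. In both cases, the budget first reaches zero at some iteration $t'\le t$. Since $B_{u-1}=b_{u-1}$ for $u\le t'$,
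$$Z=\prod_{u\le t'}W_u\ge\prod_{u\le t'}F_u(b_u)\ge P\ge1-\gamma'.$$
Finally, $\mathbb P[Z\ge1-\gamma']=\mathbb P[\mathrm{Bin}(m,\gamma')>r]$. ∎

**Corollary 2.** The modified norms are conditionally i.i.d. with $F_t(x)=1-\pi_t(x,B_{t-1}]$ for $0\le x\le B_{t-1}$. Steps 1 and 2, applied to this $F_t$, give
$$\prod_t\big(1-\pi_t(B_t,B_{t-1}]\big)\ge Z.$$
Hence, $\sum_t\pi_t(B_t,B_{t-1}]\le-\log Z$, which proves the first claim. The sum has expectation $\sum_t\mathbb P[B_t<\theta\le B_{t-1}]$, which is the probability of ever failing. Finally, $\mathbb E[-\log Z]=\sum_{i=m-r}^m1/i\le(r+1)/(m-r)$. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $C$ be the upper cap of stage $j$. The probability that this stage is reached, $\theta\in C$, and $C$ is removed is at most $2\eta_j$. The same holds for the lower cap.*

*Proof.* Let $T$ be the first iteration of stage $j$, with $T=\infty$ if the stage is never reached. The event $\{T=u\}$, and the cap $C$ on this event, are $\mathcal H_u$-measurable. Let $T'$ be the first $t\ge T$ with $\pi_t(C)<\eta_j$. Then
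$$\mathbb P[\theta\in C,\ T'<\infty]=\sum_t\mathbb E[\mathbf 1\{T'=t\}\pi_t(C)]\le\eta_j.$$
For fixed $u\ge2$ and $t\ge u-1$, define
$$M^u_t=\mathbf 1\{T\le u\}\prod_{i=u}^t\mathbf 1\{\pi_i(C)\ge\eta_j\}\exp\big(m\eta_j/2-N_C(i,i)\big).$$
On $\{T\le i\}$,
$$\mathbb E[\exp(-N_C(i,i))\mid\mathcal H_i]=\big(1-(1-\mathrm e^{-1})\pi_i(C)\big)^m\le\exp(-m\pi_i(C)/2).$$
Thus, $(M^u_t)_t$ is a non-negative supermartingale for $(\mathcal H_{t+1})_t$ with initial value at most $1$.

If $C$ is removed and $T'=\infty$, then (4) gives $M^u_t\ge u^2/\eta_j$ for some $u$ and $t$. By Ville's maximal inequality, this has probability at most $\sum_{u\ge2}\eta_j/u^2\le\eta_j$. ∎

**The event $G$.** Let $G$ be the event that all bounds $B_t$ are correct, the reserve is never spent, and $\theta$ lies in no removed lower cap. As long as the bounds are correct and the reserve is unspent, the tracking rule ensures $B_t\le\overline\theta_{t-1}$. Thus, almost surely on $G$,
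$$\underline\theta_{t-1}\le\theta\le B_t\le\overline\theta_{t-1}\qquad\text{for all }t\ge2.\tag{11}$$

Tracking steps occur only at $t\ge3$, because $\overline\theta_1=B_1$. Given $\mathcal H_t$ and $\theta$, a tracking step spends the reserve with probability at most $m\,\pi_t(b_t,B_{t-1}]/\pi_t[0,B_{t-1}]$. Therefore,
$$\begin{aligned}\mathbb P[\text{reserve spent at }t,\ \theta\le B_{t-1}]&\le m\,\mathbb P[\text{tracking step at }t,\ \overline\theta_{t-1}<\theta\le B_{t-1}]\\&\le m\,\mathbb P[\overline\theta_{t-1}<\theta\le\overline\theta_{t-2}].\end{aligned}$$
The last events are disjoint, and each places $\theta$ in a removed upper cap. By Lemma 2, the sum over $t$ is at most $2m\sum_j\eta_j\le\eta/2$. The lower caps contribute at most $2\sum_j\eta_j\le\eta/2$. Together with (6), this proves the bound on $\mathbb P[G]$.

**Part (i).** Put $\Delta=t-s$. Let $O$ count the norms $X_{i,l}\notin[L,U]$ with $s\le i<t$ and $l\le m$. By the tower property, $\mathbb E[1-\pi_i[L,U]\mid\mathcal H_s]=\alpha$ for $i\geq s$. Hence, $\mathbb E[O\mid\mathcal H_s]=m\Delta\alpha$, and Markov's inequality gives
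$$\mathbb P[O>m\eta_J\Delta/4\mid\mathcal H_s]\le4\alpha/\eta_J.$$
By (11), it suffices to show that (7) and $O\le m\eta_J\Delta/4$ imply
$$\overline\theta_{t-1}\le\max\{U,\underline\theta_{t-1}\}+2\tau w.\tag{12}$$

Suppose that (12) fails. After $J$ removals, the interval has length $(1-\tau)^JB_1\le2\tau w$. Hence, fewer than $J$ removals have occurred by the end of iteration $t-1$. The iterations $s,\dots,t-1$ therefore split by stage into at most $J$ consecutive blocks, each with stage index $j\le J$.

In each block, some cap is disjoint from $[L,U]$. Indeed, suppose that both caps of an interval $[\underline\theta,\overline\theta]$ of length $d$ meet $[L,U]$. Then $\overline\theta-\tau d<U$ and $\underline\theta+\tau d>L$. This gives $(1-2\tau)d<w$, so $d<2w$ and $\overline\theta<U+2\tau w$. Upper endpoints never increase, so (12) would hold.

Consider a block of $n$ iterations that starts at $u$ and contributes $O'$ to $O$. If $n\ge2$, the disjoint cap failed the test (4) on the window from $u$ to $u+n-2$. Since $\eta_j\ge\eta_J$ and $u\le t$,
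$$\tfrac12m\eta_J(n-1)<O'+\log(t^2/\eta_J).$$
This also holds for $n=1$. Summing over the blocks and using (7),
$$\Delta<J\Big(1+\frac{2\log(t^2/\eta_J)}{m\eta_J}\Big)+\frac{2O}{m\eta_J}\le\frac\Delta2+\frac\Delta2,$$
a contradiction. This proves (8). The last assertion of (i) follows because $\theta<L$ has conditional probability at most $\alpha\le\alpha/\eta_J$.

**Part (ii).** Fix $w>0$, center $[L,U]$ at the consistent estimator at time $s$, and take $t=2s$. The index $J$ does not depend on $s$, so (7) holds for all large $s$ almost surely. Also, $\mathbb E\alpha\to0$. Part (i) and bounded convergence give
$$\mathbb P[G\cap\{B_{2s}>\theta+(1+2\tau)w\}]\to0.$$
Since $B_t$ is non-increasing and $w$ is arbitrary, $B_t\downarrow\theta$ almost surely on $G$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Since $(1-\gamma)^{m^*-1}>\kappa$, we can choose $\gamma'\in(\gamma,1)$ and an integer $M\geq2$ with
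$$(1-\gamma')^{m^*-1}(1-1/M)>\kappa.\tag{13}$$
Let $O_1,\dots,O_T$ be independent and uniform on $\{0,\dots,M-1\}$. For digits $D_i$ specified below, set
$$\theta=1+\sum_{i\le T}D_iM^{-i}+\tfrac12M^{-T},\qquad b_t=1+\sum_{i\le t}O_iM^{-i}+M^{-t}.$$

We first realize these variables in $H_k$. Fix distinct queries $a_1,\dots,a_T$, and repeat $a_T$ afterwards. Let $g_O$ be the minimum-norm interpolant of the values $c_0O_i$, where $c_0>0$ is small enough that $\|g_O\|_k\le1$ for all $O$. Since $\dim H_k>T$, there is a unit-norm function $g_\perp$ that vanishes at all queries. It is orthogonal to $g_O$. Thus,
$$f=g_O+\big(\theta^2-\|g_O\|_k^2\big)^{1/2}g_\perp$$
has norm $\theta$. With zero noise, iteration $t\leq T$ reveals exactly $O_t$. We draw the scenarios from the posterior, so both assumptions hold.

In the *base model*, $D_i=O_i$ for all $i$. The floors are non-increasing and $\pi_t[0,b_t]=1$. Algorithm 1 with $(m,r)=(m^*,0)$ and $e_t=1$ therefore rejects no draw, spends nothing, and returns $b_t$. It is $(\gamma,\kappa)$-valid by Theorem 1.

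Now suppose that a procedure returns all floors in the base model and uses at most $m^*-1$ draws at iteration $t$. In the *alternative model*, an independent coin changes $D_t$ to $O_t+1 \bmod M$ with probability $\gamma'$. The data have the same law in both models, and the posteriors of $\theta$ before iteration $t$ coincide. At iteration $t$, the alternative posterior is a mixture that gives weight $1-\gamma'$ to the base posterior.

We can therefore couple the two runs so that they agree before iteration $t$ and, on an event of probability $(1-\gamma')^{m^*-1}$ independent of the data, also share the first $m^*-1$ norms of iteration $t$. On this event, the procedure returns $B_{t-1}=b_{t-1}$ and $B_t=b_t$ in the alternative model, where $b_0=\infty$.

If also $O_t\ne M-1$, the shifted component of the posterior lies in $(b_t,b_{t-1}]$. Then $p_t=1-\gamma'<1-\gamma$. By (13), the procedure is not $(\gamma,\kappa)$-valid.

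**Part (ii), upper bound.** Let $\bar y_t$ be the sample mean. Choose $c'>1$ with $(1+4\tau)c'<c$. Apply Theorem 2(i) with
$$s=t-\lceil\sqrt t\rceil,\qquad[L,U]=[\bar y_s-c'\psi_s,\ \bar y_s+c'\psi_s].$$
The Gaussian tail bound gives $\mathbb E\alpha\le2(\log s)^{-c'^2}$. Almost surely, $J=O(\log t)$ and $1/\eta_J=O(\log t\,(\log\log t)^2)$. Thus, (7) holds eventually, and $\alpha/\eta_J\to0$ in probability. By (8), on $G$ and outside an event of vanishing probability,
$$B_t-\theta\le|\bar y_s-\theta|+(1+4\tau)c'\psi_s.$$
The claim follows because $|\bar y_s-\theta|/\psi_t\to0$ in probability and $\psi_s/\psi_t\to1$.

**Part (ii), lower bound.** Given the data and scenarios up to iteration $t$, the law of $\theta$ is $\mathcal N(\bar y_t,\sigma^2/t)$ conditioned on $[1,2]$. On $[1,2]$, its density is at least the unconditioned normal density. If $\bar y_t\in[1,2]$ and $t\ge4\sigma^2$, the normalizing constant is at least $1/3$, so the density is at most $2\sqrt t/\sigma$.

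Suppose that $\mathbb P[\theta\le B_t\le\theta+c\psi_t]\ge p>0$ for all large $t$, and fix $c'\in(c,1)$. Let $t_j=j!$, and write $B^{(j)},\bar y^{(j)},\psi^{(j)}$ for the values at $t_j$. Put $z_j=\sqrt{2\log\log t_j}$, so that $z_j^2\sim2\log j$.

With probability tending to one, $|\bar y^{(j)}-\theta|\le(c'-c)\psi^{(j)}$ and $\theta\in[1+2\psi^{(j)},2-2\psi^{(j)}]$. The density bound at time $t_{j-1}$ also gives
$$\mathbb P\big[|B^{(j-1)}-\theta|\le2\psi^{(j)}\big]\le\mathbb P\big[\bar y^{(j-1)}\notin[1,2]\big]+8z_j/\sqrt j\to0.$$
On the event $\theta\le B^{(j)}\le\theta+c\psi^{(j)}$, monotonicity gives $B^{(j-1)}\ge\theta$. Hence, for large $j$, the event
$$E_j=\Big\{B^{(j)}\le\bar y^{(j)}+c'\psi^{(j)},\quad B^{(j-1)}\ge\bar y^{(j)}+\psi^{(j)},\quad[\bar y^{(j)},\bar y^{(j)}+\psi^{(j)}]\subseteq[1,2]\Big\}$$
has probability at least $p/2$.

This event is determined by the data, scenarios, and random numbers available at time $t_j$. With $N$ standard normal, the lower bound on the posterior density yields
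$$\mathbb P\big[B^{(j)}<\theta\le B^{(j-1)}\big]\ge\frac p2\,\mathbb P[c'z_j<N\le z_j]=j^{-c'^2+o(1)}.$$
The right-hand side is not summable, whereas the events on the left are disjoint. This contradiction completes the proof. ∎
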